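\documentclass[letterpaper,11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Local Whittle estimation under round-off error: an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
La Spada and Lillo (2011) established consistency, a rate of convergence and asymptotic normality for the local Whittle (LW) estimator applied to a Hermite rank one transformation of a Gaussian long memory process, such as its discretization. We give a short and self-contained proof of this theorem. A single estimate replaces weighted averages of the periodogram by averages of independent exponential variables, and the three conclusions then follow together by convexity. Bessel's inequality removes the need to estimate covariances between different Fourier frequencies. The proof does not use the three regularity assumptions of the original statement, including the smoothness of the transfer function, and it gives the rate for every bandwidth.
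\end{abstract}

\section{Introduction}\label{intro}

A recorded number has finitely many digits. The Hurst exponent of a real valued process must therefore be estimated from a rounded version of it, and rounding turns a Gaussian process into a nonlinear one. La Spada and Lillo (2011) (henceforth LSL) showed that the local Whittle (LW) estimator withstands this change. Their Theorem 1 covers every transformation of Hermite rank one. It states that the estimator is consistent, bounds its error, and gives the usual normal limit when the bandwidth grows slowly enough.

The proof in LSL is a reduction to earlier work. The spectral density is first expanded by means of polylogarithms. One then applies two theorems and three propositions of Dalla, Giraitis and Hidalgo (2006) (henceforth DGH), together with the central limit theorem of Robinson (1995b). The hard step behind these results is the Bartlett approximation, which replaces the periodogram of a linear process by that of its innovations. The most economical treatment of this step that we know is in Giraitis and Koul (2013). It rests on bounds for the covariances of discrete Fourier transforms at all pairs of frequencies, which go back to Robinson (1995a) and are proved in Giraitis, Koul and Surgailis (2012).

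Here we prove the theorem directly, using three observations. First, the Fourier transforms of a white noise are orthonormal. By Bessel's inequality, the error in the Bartlett approximation is then controlled by its mean square at each single frequency. Second, a Gaussian process can be generated with the square root of its spectral density as the filter. With this choice the mean square error is bounded by one Fej\'er integral, and no derivative of the filter is needed. Third, the higher Hermite terms matter only on average over the frequencies, and this average is bounded by summing a geometric series. Their spectral density never enters.

Apart from elementary Fourier analysis, we use four textbook facts: the autocovariance of the fARIMA process, the covariance formula for Hermite polynomials, Isserlis' formula for Gaussian fourth moments, and Lyapunov's central limit theorem. No result of the papers cited above is assumed.

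Section~\ref{longmemo} introduces the processes and Section~\ref{discrete} their transformations. Section~\ref{estimation} states the theorem and the estimate behind it, and also records the second theorem of LSL, on the Detrended Fluctuation Analysis (DFA). Section~\ref{conclusion} compares the argument with earlier ones. The proofs are in the appendices.

\section{Long memory processes}\label{longmemo}

Let $\{X(t)\}$ be a stationary Gaussian process with mean zero and autocovariance $\gamma(k)$. We take $\gamma(0)=1$, since a scale factor can be absorbed in the transformation. LSL work with the following class.

\begin{definition}\label{def:LM}
The process has \emph{well behaved long memory} with Hurst exponent $H\in(1/2,1)$ if, for all $k$ from some $k_0$ on,
\[
\gamma(k)=k^{2H-2}\sum_{i\ge0}b_ik^{-\beta_i},\qquad b_0>0,\qquad 0=\beta_0<\beta_1<\cdots,
\]
where the sum is finite or absolutely convergent. If it has a single term we put $\beta_1=\infty$.
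\end{definition}

We write $d=H-1/2\in(0,1/2)$. The letter $C$ denotes constants that may depend on the process, the transformation and the exponents, but not on the lag, the frequency, the sample size or the bandwidth.

\begin{definition}\label{def:adm}
An exponent $\beta\in(0,2]$ is \emph{admissible} if $X$ has a spectral density $\phi$, normalized by $\gamma(k)=\int_{-\pi}^{\pi}e^{ik\omega}\phi(\omega)\,d\omega$, and for some $c>0$
\begin{equation}\label{eq:adm}
\left|\phi(\omega)-c|\omega|^{-2d}\right|\le C|\omega|^{\beta-2d}\qquad\text{for } 0<|\omega|\le\pi .
\end{equation}
\end{definition}

Admissible exponents always exist.

\begin{proposition}\label{prop:spec}
Let $X$ satisfy Definition~\ref{def:LM}.
\begin{itemize}
\item[(a)] Every $\beta\in(0,2d)$ with $\beta\le\beta_1$ is admissible.
\item[(b)] If $\beta_1>2d$, then $\phi(\omega)-c|\omega|^{-2d}$ has a finite limit at zero and $2d$ is admissible. If this limit vanishes, then $\min(\beta_1,2)$ is admissible.
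\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app:A}. By part (a), $\phi$ is bounded outside any neighborhood of zero, so (\ref{eq:adm}) only has to be checked as $\omega\to0$. LSL define their exponent $\beta$ through an expansion of the form $\phi(\omega)=c|\omega|^{-2d}(1+c'|\omega|^\beta+o(|\omega|^\beta))$, and it is therefore admissible. Part (b) serves only to recover its explicit value, which is $\beta_1$ or $2H-1$.

\section{The discretized process}\label{discrete}

We observe $Y(t)=g(X(t))$, where $g$ is measurable and $\E\,Y(t)^2<\infty$. Expand $g=\sum_{l\ge0}g_l\mathcal H_l$ in the orthonormal Hermite polynomials $\mathcal H_0=1$, $\mathcal H_1(x)=x,\ldots$. We assume that $g$ has Hermite rank one, that is, $g_1\ne0$. Let $q\ge2$ be an integer such that $g_l=0$ for $1<l<q$. The best choice is the index of the next non-zero coefficient after $g_1$, called $j_1$ in LSL. Then
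\[
Y(t)=g_0+g_1X(t)+Z(t),\qquad Z(t)=\sum_{l\ge q}g_l\mathcal H_l(X(t)).
\]
Recall that $\E[\mathcal H_l(X(t))\mathcal H_{l'}(X(t+k))]$ equals $\gamma(k)^l$ if $l=l'$ and is zero otherwise. Hence $Z$ has mean zero and its autocovariance satisfies
\begin{equation}\label{eq:gammaZ}
|\gamma_Z(k)|=\Big|\sum_{l\ge q}g_l^2\gamma(k)^l\Big|\le C(1+|k|)^{-\alpha},\qquad \alpha=q(2-2H).
\end{equation}

The discretized process is obtained by rounding to the nearest multiple of $\delta>0$, so that $g(x)=\delta\lfloor x/\delta+1/2\rfloor$. The sign process corresponds to $g(x)=\operatorname{sign}(x)$.

\section{Estimation of the Hurst exponent}\label{estimation}

\subsection{Local Whittle estimator}

Given $Y(1),\ldots,Y(n)$, put $\omega_j=2\pi j/n$ and $I_n(\omega_j)=(2\pi n)^{-1}|\sum_{t=1}^nY(t)e^{it\omega_j}|^2$. The LW estimator $\widehat H$ of K\"unsch (1987), with bandwidth $m=m(n)$, is a minimizer over $h\in[0,1]$ of
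\[
U_n(h)=\log\Big(\frac1m\sum_{j=1}^m\omega_j^{2h-1}I_n(\omega_j)\Big)-\frac{2h}{m}\sum_{j=1}^m\log\omega_j .
\]
The effect of the nonlinearity is measured by the exponent
\begin{equation}\label{eq:r}
r=\begin{cases}
H-1/2&\text{if }\alpha>1,\\
(q-1)(1-H)&\text{if }\alpha<1,\\
(q-1)/(2q)-\varepsilon&\text{if }\alpha=1,
\end{cases}
\end{equation}
where $\varepsilon>0$ is any number small enough that $r>0$.

\begin{theorem}\label{thm:LW}
Let $X$ satisfy Definition~\ref{def:LM}, let $\beta$ be any admissible exponent, and let $g$ have Hermite rank one. Suppose that $m\to\infty$ and $m/n\to0$ as $n\to\infty$. Then:
\begin{itemize}
\item[(i)] $\widehat H\to H$ in probability;
\item[(ii)] $\widehat H-H=O_P\left(m^{-1/2}+(m/n)^\beta+(m/n)^r\right)$;
\item[(iii)] if $m=o(n^{2\beta/(2\beta+1)})$ and $m=o(n^{2r/(2r+1)})$, then $\sqrt m\,(\widehat H-H)\to N(0,1/4)$ in distribution.
\end{itemize}
\end{theorem}

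This contains Theorem 1 of LSL. There, parts (ii) and (iii) are subject to two assumptions on the series in Definition~\ref{def:LM} and to a bound on the derivative of the causal transfer function, which the authors report being unable to relax (their Assumptions 1--3). They also take $X$ purely non-deterministic and restrict the bandwidth in (ii). None of these conditions is used here.

The theorem follows from one estimate for the normalized periodogram
\[
J_j=\frac{I_n(\omega_j)}{g_1^2\,c\,\omega_j^{-2d}} .
\]

\begin{proposition}\label{prop:key}
Let $X$, $\beta$ and $g$ be as in Theorem~\ref{thm:LW}, and let $m\le n/4$. The process can be realized together with independent exponential variables $E_1,\ldots,E_m$ of mean one so that, for all non-random real weights with $|a_j|\le(m/j)^d$,
\[
\E\,\Big|\frac1m\sum_{j=1}^ma_j(J_j-E_j)\Big|\le C\Delta_n,\qquad
\Delta_n=m^{d-1}+\Big(\frac mn\Big)^\beta+\Big(\frac mn\Big)^r .
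\]
\end{proposition}

Note that $m^{d-1}=o(m^{-1/2})$. For round-off error the theorem takes the following form.

\begin{corollary}\label{cor:round}
Theorem~\ref{thm:LW} holds for the discretized process and for the sign process, with $r=H-1/2$ if $H<5/6$, $r=2(1-H)$ if $H>5/6$, and $r=1/3-\varepsilon$ if $H=5/6$.
\end{corollary}

\subsection{Detrended Fluctuation Analysis}

Theorem 2 of LSL is independent of the above and does not require Gaussianity. We include it, with a brief proof, for completeness. Fit a least squares line to the partial sums $S(k)=\sum_{t=1}^kX(t)$, $1\le k\le m$, and let $F_1^2(m)$ be the average of the squared residuals.

\begin{theorem}\label{thm:DFA}
Let $X$ be any weakly stationary process with mean zero and $\gamma(k)=Ak^{2H-2}(1+O(k^{-b}))$, where $A,b>0$ and $1/2<H<1$. Then, as $m\to\infty$,
\[
\E\,F_1^2(m)=\frac{A}{H(2H-1)}\,\frac{1-H}{(1+H)(2+H)(1+2H)}\,m^{2H}\left(1+O(\eta_m)\right),
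\]
where $\eta_m=m^{-\min(2H-1,b)}$ if $b\ne2H-1$, and $\eta_m=m^{1-2H}\log m$ if $b=2H-1$.
\end{theorem}

The results of this section are proved in Appendix~\ref{app:B}.

\section{Discussion and concluding remarks}\label{conclusion}

\subsection{Relation to the earlier proofs}

Several ingredients are borrowed. The decomposition of $Y$ into a linear signal and a remainder, with the cross term treated by the Cauchy--Schwarz inequality, is that of DGH. The comparison with a white noise periodogram is Bartlett's, and was applied to the LW estimator by Robinson (1995b). The splitting of the Fej\'er integral in Lemma~\ref{lem:fejer} follows Robinson (1995a). Convexity of the LW objective is known (see Baum, Hurn and Lindsay (2020)), and so is the use of convexity to avoid a separate consistency proof (see Hjort and Pollard (1993)). Lemma~\ref{lem:gauss} is the linear case of the standard variance bound for the Gaussian divergence operator (Nualart (2006), Section 1.3). Ben Hariz, Bui and Esstafa (2026) use Bessel's inequality, square roots of the spectral density and Fej\'er averages in a related problem, that of integrated periodograms with a fixed weight function. For Theorem~\ref{thm:DFA} we claim no novelty. Its proof shortens the trace computation of Bardet and Kammoun (2008) and LSL by a variogram identity of the kind used by L{\o}vsletten (2017).

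Our contribution is the proof of Proposition~\ref{prop:key}. In Robinson (1995b), and in Lemma 2.1 of Giraitis and Koul (2013), the variance of the Bartlett error is expanded as a double sum over frequencies. The off-diagonal terms are then estimated one by one, using a derivative of the transfer function. These terms are present even when the process is Gaussian. Lemma~\ref{lem:gauss} bounds their total by the diagonal terms, and the square root filter makes the diagonal terms depend on (\ref{eq:adm}) alone. Lemma~\ref{lem:rem} replaces the spectral analysis of the Hermite remainder. On the other hand, the earlier works cover non-Gaussian linear processes and $H\le1/2$, which neither LSL's theorem nor ours does.

\subsection{Concluding remarks}

The proof of Theorem~\ref{thm:LW} uses Definition~\ref{def:LM} only through (\ref{eq:adm}) and the bound $\gamma(k)=O(k^{2H-2})$. It therefore applies to every stationary Gaussian process with these two properties. In particular it applies with $\beta=2$ to the fARIMA$(0,d,0)$ process, which is excluded by Assumption 1 of LSL. We have kept the exponent $r$ of the original theorem and do not claim that it is optimal.

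\appendix

\section{Proofs for Section~\ref{longmemo}}\label{app:A}

\begin{proof}[{\bf Proof of Proposition~\ref{prop:spec}}]
For a suitable $c>0$, the fARIMA spectral density
\[
\phi_0(\omega)=c\,|2\sin(\omega/2)|^{-2d}=c|\omega|^{-2d}(1+O(\omega^2))
\]
has autocovariance $\gamma_0(k)=b_0\Gamma(k+d)/\Gamma(k+1-d)$ for $k\ge0$ (Hosking (1981)). By Stirling's formula, $\gamma_0(k)=b_0k^{2d-1}(1+O(k^{-2}))$. Put $u=\gamma-\gamma_0$ and $\psi(\omega)=(2\pi)^{-1}\sum_{k\in\mathbb Z}u(k)\cos k\omega$.

(a) Separating the positive and the negative $b_i$, $i\ge1$, we get $u(k)=u_+(k)-u_-(k)+O(k^{2d-3})$ for $k\ge k_0$. Here $u_\pm$ are non-negative, non-increasing and $O(k^{2d-1-\beta})$, and the last term is summable. The terms $u_\pm(k)$ with $k\le1/|\omega|$ add up to $O(|\omega|^{\beta-2d})$. For $M\ge\max(k_0,1/|\omega|)$, summation by parts gives
\[
\Big|\sum_{k=M}^{M'}u_\pm(k)\cos k\omega\Big|\le\frac{u_\pm(M)}{|\sin(\omega/2)|}\le C|\omega|^{\beta-2d}.
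\]
So the series $\psi$ converges for $0<|\omega|\le\pi$, and its partial sums are bounded by the integrable function $C|\omega|^{\beta-2d}$. By dominated convergence $\int e^{ik\omega}\psi(\omega)\,d\omega=u(k)$. Hence $\phi=\phi_0+\psi$ is the spectral density, and (\ref{eq:adm}) holds.

(b) Let $\beta=\min(\beta_1,2)$. Now $0<\beta-2d<2$ and $u(k)=O(k^{2d-1-\beta})$, so $\psi$ converges absolutely and
\[
|\psi(\omega)-\psi(0)|\le C\sum_{k\ge1}k^{2d-1-\beta}\min(1,k^2\omega^2)\le C|\omega|^{\beta-2d}.
\]
Thus $\phi(\omega)-c|\omega|^{-2d}=\psi(0)+O(|\omega|^{\beta-2d})$, which gives both claims.
\end{proof}

\section{Proofs for Section~\ref{estimation}}\label{app:B}

For a process $V$ write $w_j(V)=n^{-1/2}\sum_{t=1}^nV(t)e^{it\omega_j}$. Let
\[
K_n(x)=\frac{\sin^2(nx/2)}{2\pi n\sin^2(x/2)},\qquad R_j(\lambda)=\frac{\phi(\lambda)}{c\,\omega_j^{-2d}} .
\]
The Fej\'er kernel $K_n$ has integral one over a period. We use three lemmas, whose proofs close this appendix.

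\begin{lemma}\label{lem:fejer}
For $1\le j\le n/4$,
\[
\kappa_j:=\int_{-\pi}^{\pi}K_n(\lambda-\omega_j)\,|R_j(\lambda)-1|\,d\lambda\le C\Big(\frac{\log 2j}{j}+\omega_j^\beta\Big).
\]
\end{lemma}

\begin{lemma}\label{lem:gauss}
Let $\zeta_1,\ldots,\zeta_M,y_1,\ldots,y_M$ be real, centered and jointly Gaussian, with $\zeta_1,\ldots,\zeta_M$ independent and of unit variance. Then $\Var\left(\sum_k\zeta_ky_k\right)\le2\sum_k\E\,y_k^2$.
\end{lemma}

\begin{lemma}\label{lem:rem}
For $m\le n/4$ we have $m^{-1}\sum_{j=1}^m\E|w_j(Z)|^2\le C(n/m)^{2d-2r}$.
\end{lemma}

\begin{proof}[{\bf Proof of Proposition~\ref{prop:key}}]
Replacing $g$ by $(g-g_0)/g_1$ does not change $J_1,\ldots,J_m$, so we assume $Y=X+Z$. Put $p_j=(m/j)^d\ge1$.

\paragraph{The coupling} Let $W(t)$, $t\in\mathbb Z$, be independent standard normal variables. The function $\sqrt{2\pi\phi}$ is real, even and square integrable, so it equals $\sum_{k\in\mathbb Z}\theta_ke^{-ik\lambda}$ with real square summable $\theta_k$. The Gaussian process $\sum_k\theta_kW(t-k)$ has spectral density $\phi$, and we take it as $X$. With $s_j=\sqrt{2\pi c}\,\omega_j^{-d}$ we have
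\[
J_j=|\xi_j+v_j+z_j|^2,\qquad \xi_j=w_j(W),\quad v_j=w_j(X/s_j-W),\quad z_j=w_j(Z)/s_j .
\]
By the orthogonality of sines and cosines, the real and imaginary parts of $\sqrt2\,\xi_1,\ldots,\sqrt2\,\xi_m$ are independent standard normal variables. Hence the $E_j=|\xi_j|^2$ are independent exponentials of mean one.

The process $X/s_j-W$ is the filter of $W$ with transfer function $\sqrt{R_j}-1$. Therefore
\[
\E\,\xi_j\bar v_j=\int_{-\pi}^{\pi} K_n(\lambda-\omega_j)\big(\sqrt{R_j}-1\big)\,d\lambda,\qquad
\E|v_j|^2=\int_{-\pi}^{\pi} K_n(\lambda-\omega_j)\big(\sqrt{R_j}-1\big)^2\,d\lambda .
\]
For $R\ge0$, both $|\sqrt R-1|$ and $(\sqrt R-1)^2$ are at most $|R-1|$. So
\begin{equation}\label{eq:diag}
|\E\,\xi_j\bar v_j|\le\kappa_j,\qquad \E|v_j|^2\le\kappa_j .
\end{equation}

\paragraph{The linear part} Write
\[
\sum_ja_j\left(|\xi_j+v_j|^2-E_j\right)=B+\sum_ja_j|v_j|^2,\qquad B=2\sum_ja_j\re(\xi_j\bar v_j).
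\]
By (\ref{eq:diag}), $|\E B|\le2\sum_jp_j\kappa_j$. Apply Lemma~\ref{lem:gauss}, taking for the $\zeta_k$ the real and imaginary parts of the $\sqrt2\,\xi_j$, and for the $y_k$ those of the $\sqrt2\,a_jv_j$. This gives $\Var B\le4\sum_jp_j^2\kappa_j$. Since $0<d<1/2$, Lemma~\ref{lem:fejer} yields $\sum_jp_j^l\kappa_j\le C(m^{ld}+m(m/n)^\beta)$ for $l=1,2$. Hence
\begin{align}
\E\,\Big|\frac1m\sum_ja_j\left(|\xi_j+v_j|^2-E_j\right)\Big|
&\le\frac3m\sum_jp_j\kappa_j+\frac2m\Big(\sum_jp_j^2\kappa_j\Big)^{1/2}\nonumber\\
&\le C\left(m^{d-1}+(m/n)^\beta\right),\label{eq:lin}
\end{align}
where we used $m^{-1/2}(m/n)^{\beta/2}\le m^{-1}+(m/n)^\beta$.

\paragraph{The nonlinear part} Since $p_jz_j=w_j(Z)/s_m$, Lemma~\ref{lem:rem} gives
\[
Q:=\frac1m\sum_jp_j^2\,\E|z_j|^2\le C(m/n)^{2r}.
\]
Also $\E|\xi_j+v_j|^2\le2+2\kappa_j\le C$. By the Cauchy--Schwarz inequality,
\begin{align}
\E\,\Big|\frac1m\sum_ja_j\left(J_j-|\xi_j+v_j|^2\right)\Big|
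&\le\frac1m\sum_jp_j\,\E\left(2|\xi_j+v_j||z_j|+|z_j|^2\right)\nonumber\\
&\le C\sqrt Q+Q\le C(m/n)^r.\label{eq:nonlin}
\end{align}
Adding (\ref{eq:lin}) and (\ref{eq:nonlin}) completes the proof.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:LW}}]
The claims depend only on the law of $X$, so we use the realization of Proposition~\ref{prop:key}. Let $\nu_j=\log j-m^{-1}\log m!$. Then $\sum_j\nu_j=0$, and $|\nu_j|\le1+\log(m/j)$ because $(m/e)^m\le m!\le m^m$. Comparison with integrals gives $m^{-1}\sum_j\nu_j^2\to\int_0^1(1+\log x)^2dx=1$ and $m^{-1}\sum_j\nu_j^4=O(1)$. By Lyapunov's theorem and Chebyshev's inequality,
\begin{equation}\label{eq:iid}
T_m:=\frac1{\sqrt m}\sum_j\nu_jE_j\overset{d}{\longrightarrow}N(0,1),\qquad
\frac1m\sum_j\nu_j^2E_j\overset{p}{\longrightarrow}1 .
\end{equation}

Up to a positive factor that does not depend on $t$, $\exp U_n(H+t)$ equals the convex function
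\[
G(t)=\frac1m\sum_je^{2t\nu_j}J_j .
\]
For $|t|\le d/4$ and $l=1,2,3$ we have $|\nu_j|^le^{2t\nu_j}\le C(m/j)^d$. We may thus apply Proposition~\ref{prop:key} to constant multiples of the weights $\nu_j$, $\nu_j^2$ and $(m/j)^d$, and we obtain
\begin{gather*}
G'(0)=2m^{-1/2}T_m+O_P(\Delta_n),\qquad G''(0)=4+o_P(1),\\
\sup_{|t|\le d/4}|G'''(t)|\le\frac Cm\sum_j(m/j)^dJ_j=O_P(1).
\end{gather*}
Let $\tau=|G'(0)|$. Then $\tau=o_P(1)$, so $G''=4+o_P(1)$ uniformly on $[-\tau,\tau]$. With probability tending to one, $G''>1$ on this interval and $0<H-\tau\le H+\tau<1$. On this event $G'(-\tau)\le0\le G'(\tau)$, so $G'$ has a zero in $[-\tau,\tau]$. Since $G$ is convex and $G''>0$ there, this zero is the unique global minimizer of $G$, and it equals $\widehat H-H$. The mean value theorem now gives
\[
\widehat H-H=-\frac{G'(0)}{4+o_P(1)}=-\frac{m^{-1/2}T_m+O_P(\Delta_n)}{2+o_P(1)} .
\]
This proves (ii), and hence (i). Under the conditions of (iii) we have $\sqrt m\,\Delta_n\to0$, so (iii) follows from (\ref{eq:iid}).
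\end{proof}

\begin{proof}[{\bf Proof of Corollary~\ref{cor:round}}]
In both cases $xg(x)$ is non-negative, and positive for large $|x|$, so $g_1>0$. Moreover $g$ is odd almost everywhere, so $g_2=0$. Take $q=3$ in (\ref{eq:r}).
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:DFA}}]
Let $A'=A/(H(2H-1))$ and $V(k)=\E\,S(k)^2=k\gamma(0)+2\sum_{l=1}^{k}(k-l)\gamma(l)$. Comparing the sum with an integral we get, uniformly for $0\le k\le m$,
\[
V(k)=A'k^{2H}+O\Big(m\sum_{l=1}^ml^{2H-2-b}\Big)=A'k^{2H}+O(m^{2H}\eta_m).
\]
Let $P$ be the orthogonal projection of $\mathbb R^m$ onto the affine sequences. Its entries satisfy $mP_{kl}=1+12(\frac km-\frac12)(\frac lm-\frac12)+O(1/m)$. The rows and columns of $\mathrm{Id}-P$ sum to zero, and $2\,\E\,S(k)S(l)=V(k)+V(l)-V(|k-l|)$. Hence $\E\,F_1^2(m)=(2m)^{-1}\sum_{k,l}P_{kl}V(|k-l|)$. Riemann sums of a Lipschitz function have error $O(1/m)$, so
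\[
\frac{\E\,F_1^2(m)}{A'm^{2H}}=\frac12\int_0^1\!\!\int_0^1\Big(1+12\big(x-\tfrac12\big)\big(y-\tfrac12\big)\Big)|x-y|^{2H}dx\,dy+O(\eta_m).
\]
With $s=|x-y|$ the main term becomes $2\int_0^1s^{2H}(1-2s+s^3)\,ds=\frac{1-H}{(1+H)(2+H)(1+2H)}$.
\end{proof}

\subsection*{Proofs of the lemmas}

\begin{proof}[{\bf Proof of Lemma~\ref{lem:fejer}}]
Put $\omega=\omega_j\le\pi/2$ and $x=\lambda-\omega$. Since $|x|\le3\pi/2$, we have $K_n(x)\le Cn(1+n|x|)^{-2}$. By (\ref{eq:adm}), $R_j(\lambda)=|\lambda/\omega|^{-2d}(1+O(|\lambda|^\beta))$.

If $|x|\le\omega/2$, then $|R_j-1|\le C(\omega^\beta+|x|/\omega)$. This region contributes at most
\[
C\omega^\beta+\frac C\omega\int_0^\omega\frac{dx}{1+nx}=C\omega^\beta+C\,\frac{\log(1+n\omega)}{n\omega}.
\]
If $|x|>\omega/2$, then $|\lambda|+\omega\le5|x|$ and $|R_j-1|\le1+C|\lambda/\omega|^{-2d}$. With $\lambda=\omega s$, this region contributes at most
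\[
\frac{C}{n\omega}\int_{-\infty}^{\infty}\frac{1+|s|^{-2d}}{(1+|s|)^2}\,ds\le\frac{C}{n\omega}.
\]
The lemma follows because $n\omega=2\pi j$.
\end{proof}

\begin{proof}[{\bf Proof of Lemma~\ref{lem:gauss}}]
Let $c_{kl}=\E\,\zeta_ky_l$. Isserlis' formula reads $\Cov(\zeta_ky_k,\zeta_ly_l)=\E[\zeta_k\zeta_l]\,\E[y_ky_l]+c_{kl}c_{lk}$. Hence
\[
\Var\Big(\sum_k\zeta_ky_k\Big)=\sum_k\E\,y_k^2+\sum_{k,l}c_{kl}c_{lk}\le\sum_k\E\,y_k^2+\sum_{k,l}c_{kl}^2 .
\]
The $\zeta_k$ are orthonormal, so $\sum_kc_{kl}^2\le\E\,y_l^2$ by Bessel's inequality.
\end{proof}

\begin{proof}[{\bf Proof of Lemma~\ref{lem:rem}}]
Let $N=n/m\ge4$. The average to be bounded equals
\[
\gamma_Z(0)+2\sum_{k=1}^{n-1}\gamma_Z(k)\,\Big[\Big(1-\frac kn\Big)\frac1m\sum_{j=1}^m\cos k\omega_j\Big].
\]
Summing a geometric series gives $|\sum_j\cos k\omega_j|\le1/\sin(\pi k/n)$. Since $\sin\pi x\ge x(1-x)$ on $[0,1]$, the bracket is at most $\min(1,N/k)$ in absolute value. By (\ref{eq:gammaZ}) the average is at most $C\sum_{k\ge1}k^{-\alpha}\min(1,N/k)$. This is $O(1)$ if $\alpha>1$, $O(N^{1-\alpha})$ if $\alpha<1$, and $O(\log N)$ if $\alpha=1$. By (\ref{eq:r}), $2d-2r$ equals $0$, $1-\alpha$ and $2\varepsilon$ in these three cases.
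\end{proof}

\end{document}
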